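# Averaging Margins and Scores Gives a Short Proof of Query-Key and Output-Value Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Vashisht and Ramaswamy (2026) showed that population gradient flow on orthogonal data moves each circuit of a single self-attention layer along a line, at speeds given by two scalar equations. Their proof derives both matrix gradients and expands them over class and background tokens. We give a proof that needs neither expansion. The loss is a fixed function of classification margins and attention scores, which are linear in the parameters. On the claimed trajectory these quantities are the same for every sample, so they can be averaged before the loss is differentiated. Averaging leaves the function $\log(1+(M-1)e^{-\alpha(v)u})$, whose two partial derivatives give the theorem with its exact constants.

## 1. Introduction

Training a transformer (Vaswani et al., 2017) changes both where its attention layers look and what they do with the result. In the description of Elhage et al. (2021), these roles belong to two matrices:

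- the **query-key circuit** $W_{QK}$, which scores each context token against the query, and
- the **output-value circuit** $W_{OV}$, which turns each context token into logits.

Vashisht and Ramaswamy (2026, Theorem 1) describe the joint evolution of these matrices exactly, for orthogonal data and zero initialization. The theorem underlies their explanation of why a larger query-key learning rate concentrates attention. Its proof is a calculation of several pages. It differentiates through the attention softmax, substitutes the proposed trajectory, expands nested sums over tokens, and cancels the cross terms.

In this work, we reverse the order of differentiation and averaging. The proof rests on two observations. On the plane containing the trajectory, the margins and scores are not random. At every parameter value, their means depend on just two numbers. By the chain rule, the population gradient on the plane is then the gradient of a function of those two numbers.

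This argument treats both circuits at once. It uses no softmax Jacobian, and it never multiplies two context tokens together, so no cross terms arise. The only explicit derivatives are those of one function of two real variables.

## 2. Related Works

The theorem, its two directions of motion, and the plan of verifying a proposed trajectory are due to Vashisht and Ramaswamy (2026). We know of no other proof. Their data model follows Tian et al. (2023), and their analysis extends an earlier one with one token per class and no query (Vashisht and Ramaswamy, 2023). At one step, their calculation evaluates the predicted probabilities at the mean logits of a class. We justify an exchange of this kind for the whole loss and use it in place of the calculation.

Low-dimensional reductions are also known for sparse token selection (Wang et al., 2024), in-context nearest-neighbor prediction (Li et al., 2024), and single-location regression (Zucchet et al., 2025). The last two works also pass to a loss in two variables. All three start from explicit gradient formulas. Varre et al. (2026) study a logistic loss in terms of value projections and attention scores, which is the binary case of our function $F$. The exchange in Proposition 1 is elementary: it is the zero-variance case of the familiar linearization around a mean. Our contribution is to choose variables in which this exchange proves the whole theorem.

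## 3. Problem Setting

A sample consists of a label $y\in[M]$ with $M\ge2$, a context $X=[x_1,\dots,x_{m+n}]^\top$ of tokens in $\mathbb R^d$, and a query $q\in\mathbb R^d$. The parameters are $W=(W_{OV},W_{QK})\in\mathbb R^{M\times d}\times\mathbb R^{d\times d}$. With $\mathbb S$ denoting softmax, the sample loss is

$$
\mathcal L(W)=-\log \mathbb S_y\!\left(W_{OV}X^\top\,\mathbb S(XW_{QK}\,q)\right).
$$

Population gradient flow with learning rates $\eta_{OV},\eta_{QK}>0$ is

$$
\dot W_{OV}=-\eta_{OV}\,\mathbb E\nabla_{W_{OV}}\mathcal L,
\qquad
\dot W_{QK}=-\eta_{QK}\,\mathbb E\nabla_{W_{QK}}\mathcal L. \tag{1}
$$

We write $e_1,\dots,e_M$ for the standard basis of $\mathbb R^M$, $\mathbf 1$ for their sum, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product.

## 4. Optimization Trajectories from Averaged Margins and Scores

We first express the loss through quantities that are linear in $W$. Given the sample, list the wrong labels in a uniformly random order $k_1,\dots,k_{M-1}$. Define the *margins* and *scores*

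$$
g_{ij}=(e_y-e_{k_i})^\top W_{OV}\,x_j,
\qquad
r_j=x_j^\top W_{QK}\,q,
$$

and let $\Phi$ be the random linear map $W\mapsto(g,r)$. The logit of $y$ minus the logit of $k_i$ is $\sum_j\mathbb S_j(r)g_{ij}$. Hence

$$
\mathcal L=F\circ\Phi,
\qquad
F(g,r)=\log\Big(1+\sum_{i=1}^{M-1}e^{-\sum_j\mathbb S_j(r)\,g_{ij}}\Big). \tag{2}
$$

The function $F$ is smooth and does not depend on the sample. Shuffling the wrong labels leaves the loss unchanged, and it makes the mean of $g_{ij}$ independent of $i$.

The next proposition says when $\Phi$ may be replaced by its mean.

**Proposition 1.** *Let $\Phi$ be an integrable random linear map between Euclidean spaces, with mean $\bar\Phi$, and let $F$ be differentiable. At any point $W$ where $\Phi W$ is almost surely constant,*

$$
\mathbb E\,\nabla(F\circ\Phi)(W)=\nabla(F\circ\bar\Phi)(W).
$$

The hypothesis concerns only the point $W$, while the conclusion gives the derivative in every direction, including directions in which the margins and scores become random.

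### 4.1 Synthetic Orthogonal Data Setting

**Assumption 1.** The distribution $D_y$ of class $y$ is uniform on $b$ tokens $s_y^1,\dots,s_y^b$. The $Mb$ class tokens are orthonormal.

**Assumption 2.** A background token, drawn from $D_0$, has expectation zero.

**Assumption 3.** Every background token is orthogonal to every class token.

Put $\sigma_y=\sum_{\tau=1}^b s_y^\tau$. The label is uniform on $[M]$. Given $y$, the context consists of $m\ge1$ draws from $D_y$ and $n$ draws from $D_0$, all independent. The model ignores the order of the context, so we place the class tokens first. The query is either a further independent draw from $D_y$ or the fixed class mean $\sigma_y/b$. The proof covers both choices.

This setting makes explicit three conventions that the original proof uses but the original assumptions do not spell out:

- All class tokens are orthonormal. That proof invokes orthogonality of the whole family and uses $\sigma_k^\top\sigma_y=b\,\delta_{ky}$.
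- The query has conditional mean $\sigma_y/b$, which that proof factors out of the expectation over the context.
- The attention weights sum to one over the $m+n$ context positions.

Appendix C.2 shows that the stated formulas can fail if any of these conventions is dropped.

The two directions of motion are

$$
A=\sum_{y=1}^M\Big(e_y-\frac{\mathbf 1}{M}\Big)\sigma_y^\top,
\qquad
B=\sum_{y=1}^M\sigma_y\sigma_y^\top .
$$

Row $k$ of $A$ is $\sigma_k-\frac1M\sum_y\sigma_y$, and row $k$ of $B$ is $\sum_y(\sigma_y)_k\,\sigma_y$. These are the vectors in the original statement.

**Theorem 1** (Vashisht and Ramaswamy, 2026). *In this setting, population gradient flow from $W_{OV}(0)=W_{QK}(0)=0$ is given for all $t\ge0$ by*

$$
W_{OV}(t)=\mu_{OV}(t)\,A,\qquad W_{QK}(t)=\mu_{QK}(t)\,B,
$$

*where $\mu_{OV}(0)=\mu_{QK}(0)=0$ and*

$$
\dot\mu_{OV}=\frac{\eta_{OV}\,\alpha}{b\,(e^{\alpha\mu_{OV}}+M-1)},
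\qquad
\dot\mu_{QK}=\frac{\eta_{QK}(M-1)(\alpha-\alpha^2)\,\mu_{OV}}{Mb^2\,(e^{\alpha\mu_{OV}}+M-1)},
\qquad
\alpha=\frac{me^{\mu_{QK}}}{me^{\mu_{QK}}+n}. \tag{3}
$$

We prove that this curve solves (1) for every $D_0$ allowed by the assumptions. We also address uniqueness, which the original proof leaves implicit. The curve is the only solution whenever $D_0$ has finite variance, and so for every finite vocabulary. Without a variance condition, it is still the small-step limit of gradient descent.

The data enter the proof through one lemma. Let $\xi(u,v)$ denote the array of margins and scores with

$$
(g_{ij},r_j)=(u,v)\ \text{ for } j\le m,
\qquad
(g_{ij},r_j)=(0,0)\ \text{ for } j>m .
$$

**Lemma 1** (Margins and scores).

*(a) For all real $u,v$ and every sample, $\Phi(uA,vB)=\xi(u,v)$.*

*(b) For every $W$,*

$$
\bar\Phi W=\xi\!\left(\frac{\langle A,W_{OV}\rangle}{b(M-1)},\ \frac{\langle B,W_{QK}\rangle}{Mb^2}\right).
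$$

Part (a) lets us apply Proposition 1 on the plane $\{(uA,vB)\}$. Part (b) says that $F\circ\bar\Phi$ depends on the parameters only through their inner products with $A$ and $B$, so its gradient lies in that plane. It also supplies the constants in (3). Appendix A proves the theorem, and Appendix B proves the proposition and the lemma.

## 5. Conclusion

Both circuits move along lines because, on those lines, every sample has the same margins and scores. The directions $A$ and $B$ are averages of the data, and the speeds are the partial derivatives of one scalar loss. The formula for $F$ is needed only to compute these speeds. The gradient identity (4) below therefore also holds for other smooth choices, such as sigmoid attention or the exponential loss, with the corresponding $\ell=F\circ\xi$.

## 6. Limitations

Like the original theorem, our argument concerns one layer with collapsed parameters, trained on the population loss. It gives no information about initializations outside the plane, where margins and scores generally vary between samples. When $D_0$ has infinite variance, we do not claim that (1) has no other solutions.

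## Impact Statement

This paper simplifies the proof of an existing theoretical result and introduces no new model or training method.

## A. Theorem 1 Proof

**Theorem 1** [Parameter Trajectories]. *The flow (1) from zero is $(\mu_{OV}A,\ \mu_{QK}B)$, where the coefficients solve (3) from zero.*

*Proof.* Substituting $\xi(u,v)$ into (2) gives

$$
\ell(u,v):=F(\xi(u,v))=\log\big(1+(M-1)e^{-\alpha u}\big),
\qquad
\alpha=\frac{me^v}{me^v+n}.
$$

By Lemma 1(b), for every $W$,

$$
F(\bar\Phi W)=\ell\!\left(\frac{\langle A,W_{OV}\rangle}{b(M-1)},\ \frac{\langle B,W_{QK}\rangle}{Mb^2}\right).
$$

At $W=(uA,vB)$, Lemma 1(a) gives $\Phi W=\bar\Phi W=\xi(u,v)$. Thus the two arguments of $\ell$ equal $u$ and $v$, and Proposition 1 applies:

$$
\boxed{\ \mathbb E\nabla_{W_{OV}}\mathcal L=\frac{\partial_u\ell(u,v)}{b(M-1)}\,A,
\qquad
\mathbb E\nabla_{W_{QK}}\mathcal L=\frac{\partial_v\ell(u,v)}{Mb^2}\,B.\ } \tag{4}
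$$

Since $d\alpha/dv=\alpha-\alpha^2$,

$$
-\partial_u\ell=\frac{(M-1)\,\alpha}{e^{\alpha u}+M-1},
\qquad
-\partial_v\ell=\frac{(M-1)(\alpha-\alpha^2)\,u}{e^{\alpha u}+M-1}.
$$

Hence $(\mu_{OV}A,\mu_{QK}B)$ solves (1) whenever the coefficients solve (3).

The system (3) is smooth, with $|\dot\mu_{OV}|\le\eta_{OV}$ and $|\dot\mu_{QK}|\le\eta_{QK}|\mu_{OV}|$, so its solution exists for all $t\ge0$. For a finite vocabulary, or any bounded $D_0$, the right side of (1) is smooth, so (1) has no other solution from zero. Appendix C.1 discusses uniqueness for unbounded $D_0$. ∎

## B. Averaging the Margins and Scores

### B.1 Proposition 1 Proof

*Proof.* An almost surely constant vector equals its mean, so $\Phi W=\bar\Phi W$ almost surely. By the chain rule,

$$
\mathbb E\,\nabla(F\circ\Phi)(W)
=\mathbb E\big[\Phi^\top\nabla F(\bar\Phi W)\big]
=\bar\Phi^\top\nabla F(\bar\Phi W)
=\nabla(F\circ\bar\Phi)(W). \qquad ∎
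$$

### B.2 Lemma 1 Proof

*Proof.* **(a)** By Assumption 1, $\sigma_k^\top x=\delta_{ky}$ when $x$ is the query or a token of class $y$. Hence $Bq=\sigma_y$. For $j\le m$ we get $Ax_j=e_y-\mathbf 1/M$ and $x_j^\top Bq=1$, so $g_{ij}=u$ and $r_j=v$. For $j>m$, Assumption 3 gives $Ax_j=0$ and $x_j^\top Bq=0$.

**(b)** Write $g_{ij}=\langle(e_y-e_{k_i})x_j^\top,W_{OV}\rangle$ and $r_j=\langle x_jq^\top,W_{QK}\rangle$. Given $y$, the vectors $e_y-e_{k_i}$, $q$ and $x_j$ are independent. The first has mean $(Me_y-\mathbf 1)/(M-1)$, and the second has mean $\sigma_y/b$. For $j\le m$, the third also has mean $\sigma_y/b$, and averaging over $y$ gives

$$
\mathbb E\big[(e_y-e_{k_i})x_j^\top\big]=\frac{A}{b(M-1)},
\qquad
\mathbb E\big[x_jq^\top\big]=\frac{B}{Mb^2}.
$$

For $j>m$, both expectations vanish by Assumption 2. That assumption also makes $\Phi$ integrable, since $q$ is bounded. ∎

## C. Supplementary Material

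This appendix concerns the interpretation of the theorem. It is not used in deriving the trajectory.

### C.1 Unbounded Background Distributions

**Limit of gradient descent.** Identity (4) holds for every zero-mean $D_0$ satisfying Assumption 3. Population gradient descent from zero, with steps $\varepsilon\eta_{OV}$ and $\varepsilon\eta_{QK}$, therefore stays on the plane. Its coefficients are the Euler iterates of the smooth system (3). As $\varepsilon\to0$, they converge to its solution uniformly on bounded time intervals.

**Uniqueness under finite variance.** Let $W^*(t)$ be the curve of Theorem 1, and fix $t_0>0$. By Lemma 1(a), the points $\Phi W^*(t)$ with $t\le t_0$ lie in a nonrandom compact set $K$.

Softmax is bounded, and both softmax and log-sum-exp have bounded first derivatives, so $\nabla F$ grows at most linearly. There is therefore a constant $C$ such that

$$
\|\nabla F(z)-\nabla F(z^*)\|\le C\|z-z^*\|
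\qquad\text{for all } z \text{ and all } z^*\in K.
$$

This follows from smoothness when $\|z-z^*\|\le1$, and from linear growth otherwise. Since $\nabla\mathcal L(W)=\Phi^\top\nabla F(\Phi W)$, for all $W$ and $t\le t_0$ we obtain

$$
\big\|\mathbb E\nabla\mathcal L(W)-\mathbb E\nabla\mathcal L(W^*(t))\big\|
\le C\,\mathbb E\big[\|\Phi\|^2\big]\,\|W-W^*(t)\| .
$$

Finite variance of $D_0$ makes $\mathbb E\|\Phi\|^2$ finite. By Grönwall's inequality, every solution of (1) from zero equals $W^*$.

### C.2 Role of the Three Conventions

Take $n\ge1$, so that (3) gives $\ddot\mu_{QK}(0)>0$.

**Orthonormality.** The original Assumption 1 asks only that $s_1^\tau,\dots,s_M^\tau$ be orthogonal for each fixed $\tau$. Let $M=b=2$, let $w_1,w_2$ be orthonormal, and set

$$
(s_1^1,s_1^2)=(w_1,w_2),\qquad (s_2^1,s_2^2)=(-w_2,-w_1).
$$

These tokens satisfy that weaker condition. Lemma 1(b) is unchanged, but part (a) now gives $\xi(2u,2v)$. The derivatives in (4) are then evaluated at $(2u,2v)$, so $\ddot\mu_{QK}(0)$ is twice the value in (3). Likewise, orthogonal tokens of length $\rho\ne1$ give $\xi(\rho^2u,\rho^4v)$ and multiply that value by $\rho^2$.

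**The query.** If the query is an independent background token, then $\mathbb E[x_jq^\top]=0$ for all $j$. The same proof shows that $W_{QK}$ remains zero, contrary to (3).

**The attended positions.** Suppose the query also attends to itself. Attention at $W=0$ is then uniform over $m+n+1$ positions, and

$$
\dot W_{OV}(0)=\frac{\eta_{OV}}{bM}\cdot\frac{m+1}{m+n+1}\,A,
$$

whereas (3) requires the fraction $m/(m+n)$. For the fixed query $q=\sigma_y/b$, the repair is immediate. The query acts as one more class position in Lemma 1, and Theorem 1 holds with $m+1$ in place of $m$.
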